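# The photon cost of Moreau-Yosida smoothing in sparse Poisson denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how much light is lost when an image corrupted by Poisson noise is restored by minimizing the Moreau-Yosida regularization of the likelihood under a sparsity constraint. We fit a background level along with the atoms, and show that the restored image then never holds more photons than the data. The deficit, integrated over the logarithm of the regularization parameter $\lambda$, equals the deviance of the exact sparse fit. For an $n$-pixel image that is $K$-sparse on $m$ atoms, with $(K+1)\log(mn)=o(n)$, a global minimizer loses on average at most $\kappa+o(1)$ photon per pixel. Here $\kappa\approx0.4125$ is the largest variance of the square root of a Poisson variable. The bound is uniform in $\lambda$, the dictionary and the intensities, and $\kappa$ is optimal. For dictionaries of unrestricted size we also find the optimal constant, which is about $1.16$.

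**Keywords** Sparsity, Poisson noise, Moreau-Yosida regularization, photometry, variance stabilization.

## 1 Introduction

In this paper, we study the photometry of the denoiser of Dupé and Anthoine [1]. In order to run a greedy algorithm [2] on Poisson data, they replace the negative log-likelihood by its Moreau-Yosida regularization with parameter $\lambda$. They report better photometry than with the $\ell_1$ relaxation. Since the exact sparse likelihood fit conserves the photon count, we ask how many photons the regularization costs.

For this estimator, the only bias estimate we know of is the $O(\sqrt\lambda)$ bound on the coefficients suggested in [1] on the basis of [3]. It assumes bounded intensities, gives no sign, and says little at the value $\lambda=10$ used there. Bassett and Deride [4] study the envelope of a whole statistical objective, which leaves its minimizers unchanged. Here the constraint stays outside the envelope, and the minimizers move. Spitzer et al. [5] analyze the mean squared error of Gaussian surrogates in a diagonal model.

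The closest results concern other data fidelity terms. Chi-square fits to histograms miss the total count [6], by an amount of the order of one count per bin in parametric models [7, 8]. The bias of square root transforms is also classical [9, 10, 11]. These analyses cover neither the envelope nor the selection of a support from the data.

We make two contributions, both for a model with a free background level: i) exact formulas for the missing flux, valid for all data; ii) the optimal bounds on its expectation, with no condition on $\lambda$, on the intensities or on the coherence of the dictionary. The starting point is that the gradient of the envelope is itself a square root transform.

Section 2 sets up the problem and gives the formulas. Section 3 contains the optimal bounds. Section 4 discusses greedy outputs and the model without background. Section 5 checks the one-variable inequality we need. The longer proofs are in the appendices.

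## 2 The flux of the regularized estimate

### 2.1 Image and noise model

Let $n\ge2$, let $\Phi\in\mathbb R^{n\times m}$ be any dictionary, and let $\mathbf 1$ be the constant image. The true image $x^*\ge0$ belongs to
$$\mathcal C=\{\Phi\alpha+s\mathbf 1:\ \|\alpha\|_0\le K,\ s\in\mathbb R\}.$$
We observe independent counts $y_i\sim\mathcal P(x_i^*)$. Up to a constant, the negative log-likelihood of an intensity $p$ for a count $k\ge0$ is the jointly convex function
$$d(k,p)=p-k+k\log(k/p),$$
with $d(0,p)=p$ for $p\ge 0$, and $d=+\infty$ if $p<0$ or $p=0<k$.

Throughout, $Y\sim\mathcal P(\mu)$, and $C$ denotes absolute constants. For $\mu>0$, the identity $\mathbb E[YF(Y)]=\mu\mathbb EF(Y+1)$ and Jensen's inequality give
$$\delta(\mu):=\mathbb E\,d(Y,\mu)=\mu\,\mathbb E\log\frac{Y+1}{\mu}\le\mu\log\Big(1+\frac1\mu\Big)\le\min(1,\sqrt\mu).\tag{1}$$

### 2.2 The regularization as a square root transform

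For $\lambda>0$ we set
$$f(\xi,k)=\min_p\Big[\frac{(\xi-p)^2}{2\lambda}+d(k,p)\Big],\qquad M_\lambda(x)=\sum_if(x_i,y_i),\qquad \hat x\in\operatorname*{argmin}_{\mathcal C}M_\lambda .\tag{2}$$
A minimizer exists since $M_\lambda$ is continuous and coercive and $\mathcal C$ is closed. If $\Phi\Phi^*=\nu\mathbf I$, then $M_{\nu\lambda}(\Phi\alpha)$ is, up to a constant, the objective of [1, Eq. (9)]. The only change we make is to free the background level $s$.

We use the variables
$$\rho=\sqrt\lambda,\qquad \tau=\frac{\xi-\lambda}{2\rho},\qquad W=\sqrt{k+\tau^2}-\tau,\qquad r=\rho-W,\tag{3}$$
and regard functions of $\xi$ as functions of $\tau$ when convenient.

**Proposition 1.** *We have*
$$\partial_\xi f=r/\rho,\qquad r^2\le2f,\qquad k-\xi=r^2-(\xi+\lambda)\,\partial_\xi f.\tag{4}$$
*Hence $\partial_\tau f=2r$. The function $r$ has the sign of $\xi-k$. It is concave in $\tau$, with slope in $[1,2]$ for $\tau<0$ and in $[0,1]$ for $\tau>0$.*

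*Proof.* The minimizer in (2) is $p=\frac12\big(\xi-\lambda+\sqrt{(\xi-\lambda)^2+4\lambda k}\big)$, so $\xi-p=\rho r$. This gives the first two relations. The third is $k=W^2+2\tau W$ with $W=\rho-r$. The slope of $r$ is $1-\tau/\sqrt{k+\tau^2}$. Finally, $r$ vanishes at $\xi=k$ because $f(k,k)=0$, and nowhere else by (4). ∎

The gradient thus depends on the data only through an Anscombe-type transform $\sqrt{k+\tau^2}$, whose offset is set by the current estimate.

### 2.3 The missing photons

**Definition 2.** *The flux deficit is $\Delta_\lambda=\sum_i(y_i-\hat x_i)$. The sparse deviance is $\mathrm{Dev}=2\min_{x\in\mathcal C}\sum_id(y_i,x_i)$.*

**Theorem 3.** *For all data and every choice of minimizers,*
$$0\le\Delta_\lambda=\sum_ir(\hat x_i,y_i)^2\le\mathrm{Dev},\tag{5}$$
$$\int_0^\infty\Delta_\lambda\,\frac{d\lambda}\lambda=\mathrm{Dev}.\tag{6}$$

*Proof.* As for histogram fits [6], we differentiate along the symmetries of the model. The set $\mathcal C$ is stable under scaling and under adding constants, so $\nabla M_\lambda(\hat x)$ is orthogonal to $\hat x+\lambda\mathbf 1$. Summing (4) gives $\Delta_\lambda=\sum r^2\le2M_\lambda(\hat x)\le\mathrm{Dev}$.

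Put $\eta=1/\lambda$ and
$$J(\eta)=\min_{x\in\mathcal C,\ p\in\mathbb R^n}\Big[\frac\eta2\|x-p\|^2+\sum_id(y_i,p_i)\Big].$$
This function is concave. If $(\hat x,\hat p)$ is optimal, then $\frac12\|\hat x-\hat p\|^2=\lambda\Delta_\lambda/2$ is a supergradient at $\eta$. The integral in (6) is therefore $2J(\infty)-2J(0^+)$.

The choice $x=0$, $p=y$ gives $J(0^+)=0$. We also have $J\le\mathrm{Dev}/2$. So as $\eta\to\infty$, $\hat p$ stays bounded and $\hat x-\hat p\to0$. Cluster points of $\hat p$ lie in $\mathcal C$, and lower semi-continuity gives $J(\infty)=\mathrm{Dev}/2$. ∎

Light is thus lost whenever $\hat x\ne y$. Note that (6) holds although the problem is not convex and the selected support may jump with $\lambda$.

## 3 Optimal bounds on the loss

### 3.1 A single pixel

Let
$$a(\mu)=\mathbb E\sqrt Y,\qquad v(\mu)=\operatorname{Var}\sqrt Y,\qquad\kappa=\sup_\mu v(\mu),\qquad\Gamma(t)=\tfrac5{12}-\tfrac35\big(\tfrac56-t\big)_+^2 .$$
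The function $\Gamma$ is nondecreasing and equals $t-\frac35t^2$ on $[0,\frac56]$. We verify in Section 5 that
$$v(\mu)\le\Gamma(a(\mu))\ \text{ for all }\mu,\qquad 0.411\le\kappa\le5/12.\tag{7}$$
Since $v(\mu)\to1/4$ as $\mu\to\infty$ [9, 10], the supremum is attained at some $\mu_*$. Numerically $\mu_*\approx1.32$ and $\kappa\approx0.4125$, but the proofs use only (7).

With $k=Y$ in (3), put $A(\tau)=\mathbb EW$, $V(\tau)=\operatorname{Var}W$ and $\bar r=\mathbb Er=\rho-A$. Increasing $|\tau|$ applies a 1-Lipschitz map to $\sqrt{Y+\tau^2}$. So $V$ is nonincreasing in $|\tau|$, and $V\le v(\mu)\le\kappa$.

The function $A$ decreases continuously from $+\infty$ to $0$, strictly while it is positive. Hence $\bar r$ has a unique zero $\tau_b$, and the corresponding intensity $b$ minimizes $\mathbb Ef(\cdot,Y)$.

**Definition 4.** *The flat-field loss is $\beta=\beta_\lambda(\mu)=\mu-b$. The excess risk is $R(\xi)=\mathbb E[f(\xi,Y)-f(b,Y)]=2\int_{\tau_b}^\tau\bar r$.*

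Taking expectations in (4) at $\xi=b$ gives
$$\beta=\mathbb E\,r(b,Y)^2=V(\tau_b)=\operatorname{Var}\sqrt{Y+\frac{(b-\lambda)^2}{4\lambda}}.\tag{8}$$
Since $\partial_\xi f$ is $1/\lambda$-Lipschitz and at most $1$,
$$R(\xi)\le\frac{(\xi-b)^2}{2\lambda},\qquad R(\mu)\le\beta.\tag{9}$$

Let $D=r(\xi,Y)-r(b,Y)$, and suppose that the slope of $r$ is at most $L$ between $\tau_b$ and $\tau$. On that segment $|r(t)-r(\tau_b)|\ge(|D|-L|\tau-t|)_+$. Integrating, we get
$$R\ge\mathbb ED^2/L.\tag{10}$$
With $L=2$ this gives $R\ge\frac12(\sqrt{\mathbb Er^2}-\sqrt\beta)^2$. Maximizing a quadratic then yields
$$\gamma\,\mathbb Er^2-R\le\frac{\gamma\beta}{1-2\gamma}\qquad\text{for all real }\gamma<\tfrac12.\tag{11}$$

We need three more results, proved in Appendices A, B and C.

**Lemma 5.** *For all $\mu$ and $\tau$, $V(\tau)\le\Gamma(A(\tau))$. In particular $\beta\le\Gamma(\rho)\le\sqrt\lambda$.*

**Proposition 6.** *Let $c=\min\big(\kappa,\sqrt{4\kappa\lambda/5}\big)$. For all $\mu\ge0$ and $\xi\in\mathbb R$,*
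$$\mathbb E\,r(\xi,Y)^2\le\kappa+\tfrac52\big[R(\xi)-R(\mu-c)\big].$$

This is the main step. The bound $\beta\le\kappa$ is not sufficient, because the image with pixels $b(x_i^*)$ need not be sparse, and the estimator may select other atoms than those of $x^*$. Since $c$ does not depend on $\mu$, the image $x^*-c\mathbf 1$ does belong to $\mathcal C$.

**Lemma 7.** *Let $\varepsilon=\sqrt{(K+1)\log(mn)/n}$, and let $h=f-\gamma r^2$ with $|\gamma|\le2/5$. Then*
$$\mathbb E\min_{x\in\mathcal C}\sum_ih(x_i,y_i)\ge\sum_i\inf_\xi\mathbb E\,h(\xi,y_i)-Cn\varepsilon .$$

### 3.2 Dictionaries of moderate size

**Theorem 8.** *For every $\lambda>0$, every dictionary and every nonnegative $x^*\in\mathcal C$,*
$$0\le\frac{\mathbb E\Delta_\lambda}n\le\min\big(\kappa,6\sqrt\lambda\big)+C\varepsilon .$$
*If $x^*=\mu\mathbf 1$, then moreover $|\mathbb E\Delta_\lambda/n-\beta_\lambda(\mu)|\le C\sqrt\varepsilon$.*

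*Proof.* Let $\tilde x$ be an estimator with values in $\mathcal C$, let $u$ be a fixed image, and write $R_i$ for $R$ at $\mu=x_i^*$. Since $\gamma r^2=f-h$, Lemma 7 gives
$$\gamma\,\mathbb E\sum_ir(\tilde x_i,y_i)^2\le\sum_i\sup_\xi\big[\gamma\mathbb Er(\xi,y_i)^2-R_i(\xi)+R_i(u_i)\big]+\mathbb E[M_\lambda(\tilde x)-M_\lambda(u)]+Cn\varepsilon.\tag{12}$$
For $\tilde x=\hat x$ and $u\in\mathcal C$, the left side is $\gamma\mathbb E\Delta_\lambda$ and the middle term on the right is nonpositive.

Taking $\gamma=2/5$ and $u=x^*-c\mathbf 1$, Proposition 6 gives the bound $\kappa$. Taking $\gamma=1/4$ and $u=x^*$, (9), (11) and Lemma 5 give the bound $6\sqrt\lambda$.

For a flat image, take $u=b\mathbf 1$. By (11),
$$\gamma\,(\mathbb E\Delta_\lambda/n-\beta)\le5\gamma^2+C\varepsilon .$$
If $\sqrt\varepsilon\le2/5$, we choose $\gamma=\pm\sqrt\varepsilon$. Otherwise the claim follows from $0\le\mathbb E\Delta_\lambda\le2n$, which holds by (1) and (5). ∎

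Let $\Lambda(\lambda)$ be the asymptotic worst case. It is the limit, as $\varepsilon_0\to0$, of the supremum of $\mathbb E\Delta_\lambda/n$ over all $n,K,\Phi,x^*$ with $\varepsilon\le\varepsilon_0$.

**Corollary 9.** *i) $\max_\lambda\Lambda(\lambda)=\kappa$, and the maximum is attained at $\lambda_*=a(\mu_*)^2\approx0.91$.*

*ii) $\sqrt\lambda-\lambda\le\Lambda(\lambda)\le6\sqrt\lambda$.*

*iii) $\Lambda(\lambda)\to1/4$ as $\lambda\to\infty$.*

*Proof.* Theorem 8 gives the upper bounds in i) and ii), and $\Lambda\ge\bar\beta:=\sup_\mu\beta_\lambda(\mu)$.

If $a(\mu)=\rho$, then $\tau_b=0$ and $\beta=v(\mu)$. This gives the lower bounds in i) and iii). If $\mu=\rho$, then $A(0)=a(\mu)\le\mathbb EY=\rho$. So $\tau_b\le0$ and $b\le\lambda$, which completes ii).

By (9), (11) and (12) with $u=x^*$,
$$\Lambda\le\frac{\bar\beta}{1-2\gamma}+\frac{\kappa^2}{2\gamma\lambda}\qquad(0<\gamma\le2/5).$$
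It remains to show that $\limsup_{\lambda\to\infty}\bar\beta\le1/4$. Fix a large $\mu_0$. For $\mu\ge\mu_0$ we have $\beta\le v(\mu)$, which is close to $1/4$. For $\mu\le\mu_0$, the inequality $\rho=A(\tau_b)\le\sqrt{\mu_0}+2|\tau_b|$ forces $|\tau_b|\to\infty$ uniformly. Then $\beta\le\mu_0/(4\tau_b^2)\to0$. ∎

### 3.3 Dictionaries of arbitrary size

Some restriction on the size of the dictionary is necessary for the constant $\kappa$. Let $\kappa'=2\sup_\mu\delta(\mu)$. Numerically $\kappa'\approx1.16$.

**Theorem 10.** *For every $\lambda>0$, every dictionary and every nonnegative $x^*\in\mathcal C$, we have $\mathbb E\Delta_\lambda\le\kappa'n$. No smaller constant has this property, even for $K=1$.*

*Proof.* The bound follows from (5) and $\mathrm{Dev}\le2\sum_id(y_i,x_i^*)$.

Fix $\mu>0$ and $0<T<\delta(\mu)$. As $\lambda\to0$, $\mathbb Ef(\mu,Y)$ increases to $\delta(\mu)$, while $R(\mu)\le\sqrt\lambda$. So we can fix $\lambda$ with $\mathbb Ef(b,Y)>T$. Let $x^*=(0,n^2,\mu,\dots,\mu)$, $t=\sqrt{2\lambda Tn}$ and
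$$\mathcal Z=\Big\{z\in\mathbb N^n:\ z_1=0,\ |z_2-n^2|\le n^{3/2},\ \sum_{i\ge3}z_i\le2\mu n\Big\}.$$
Up to normalization, the atoms are $x^*$ and the vectors $z-te_1$ for $z\in\mathcal Z$.

With probability tending to one, $y\in\mathcal Z$, and then $M_\lambda(\hat x)\le M_\lambda(y-te_1)=Tn$. The images spanned by $x^*$ and $\mathbf 1$ are constant on the pixels $i\ge3$. By the law of large numbers and convexity, they all have $M_\lambda>Tn$ with probability tending to one. On these events, $\hat x=s(z-te_1)+s'\mathbf 1$ for some $z\in\mathcal Z$.

Let bars denote averages over $i\ge3$. Joint convexity of $f$ gives $f(s\bar z+s',\bar y)=O(1)$, so $s\bar z+s'=O(1)$. The bound $f(\hat x_2,y_2)\le Tn$ gives $sz_2+s'\sim n^2$. Hence $s\to1$, $s'=O(1)$ and $\hat x_1\sim-t$. By (5),
$$\Delta_\lambda\ge r(\hat x_1,0)^2=\hat x_1^2/\lambda\sim2Tn .$$
Since $\Delta_\lambda\ge0$ always, $\liminf\mathbb E\Delta_\lambda/n\ge2T$. Finally, $2T$ can be taken arbitrarily close to $\kappa'$. ∎

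## 4 Discussion

We first consider the choice of $\lambda$. We have $\mathbb E\|\hat x-x^*\|_1\ge\mathbb E\Delta_\lambda$, and $\beta>0$ whenever $\mu>0$. So for fixed $\lambda$ the mean absolute error does not vanish as $\varepsilon\to0$, even on a flat image.

A small $\lambda$ can be harmful at low counts. On a flat image of intensity $\sqrt\lambda$, the proof of Corollary 9 shows that asymptotically at most a fraction $\sqrt\lambda$ of the light survives. For fixed $\lambda$, (8) gives $\beta/\mu\to(\sqrt{1+\lambda/4}-\sqrt{\lambda/4})^2$ as $\mu\to0$. This is about 8% at $\lambda=10$. These facts do not contradict the comparison with the $\ell_1$ method in [1].

A greedy algorithm need not find $\hat x$. Suppose its output $\tilde x$ is refitted on the selected atoms and on $\mathbf 1$. Its deficit is then still $\sum_ir(\tilde x_i,y_i)^2\ge0$. By (12), the expected deficit is at most
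$$\kappa n+\tfrac52\,\mathbb E[M_\lambda(\tilde x)-M_\lambda(\hat x)]+Cn\varepsilon .$$

The loss on flat images is not caused by the free background. It also occurs in the original problem of [1].

**Proposition 11.** *Let $\mathcal C_0=\{\Phi\alpha:\|\alpha\|_0\le K\}$ contain $x^*\ge0$, and let $\Delta^0$ be the deficit of a minimizer $\hat x^0$ of $M_\lambda$ on $\mathcal C_0$. Then*
$$|\mathbb E\Delta^0|/n\le\kappa+\kappa'+C\sqrt{\lambda\varepsilon}.$$
*If $x^*=\mu\mathbf 1$, then $|\mathbb E\Delta^0/n-\beta_\lambda(\mu)|\le C\sqrt{(1+\lambda)\varepsilon}$.*

*Proof.* Write $r_i=r(\hat x^0_i,y_i)$. Stability under scaling and (4) give $\Delta^0=\sum r_i^2-\rho\sum r_i$.

A gradient step along $\mathbf 1$ leads from $\hat x^0$ to a point of $\mathcal C$ and lowers $M_\lambda$ by at least $(\sum r_i)^2/(2n)$. For fixed $u\in\mathcal C_0$, Lemma 7 with $\gamma=0$ thus gives
$$\frac1{2n}\mathbb E\Big(\sum r_i\Big)^2\le\mathbb E\big[M_\lambda(u)-\min_{\mathcal C}M_\lambda\big]\le\sum_iR_i(u_i)+Cn\varepsilon .$$
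For the first claim, take $u=x^*$ and use $R_i(u_i)\le\kappa^2/(2\lambda)$ and $\mathbb E\sum r_i^2\le2\mathbb EM_\lambda(x^*)\le\kappa'n$. For the second, take $u=b\mathbf 1\in\mathcal C_0$ and estimate $\mathbb E\sum r_i^2$ by (12), as in Theorem 8. ∎

## 5 Numerical verification

In this section, we prove (7). Let $H(t)=t^2+\Gamma(t)$. It is increasing and $C^1$ on $[0,\infty)$, with $H''\le2$. We must show that $H(a(\mu))\ge\mu$. We use the formula
$$\sqrt z=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tz})\,t^{-3/2}\,dt.\tag{13}$$
Together with $\mathbb Ee^{-tY}=e^{-\mu(1-e^{-t})}$, it shows that the derivatives of $a$ alternate in sign. So $a$ is increasing and concave, and lies above its Taylor polynomial of degree four at $0$.

For $\mu\le1$, that polynomial is
$$\mu-\tfrac{2-\sqrt2}2\mu^2+\tfrac{3-3\sqrt2+\sqrt3}6\mu^3-\tfrac{2-6\sqrt2+4\sqrt3}{24}\mu^4\ \ge\ \mu q,\qquad q=1-0.293\mu+0.063\mu^2 .$$
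Since $q\ge0.77+0.167(1-\mu)$, we have $0.4q^2\ge0.293-0.063\mu$. Thus $H(\mu q)=\mu q+0.4\mu^2q^2\ge\mu$.

For $1\le\mu\le4$, we sum the series $a(\mu)=e^{-\mu}\sum_k\sqrt k\,\mu^k/k!$ at eight points.

| $\mu_j$ | 1 | 1.2 | 1.4 | 1.6 | 2 | 2.5 | 3 | 4 |
|---|---|---|---|---|---|---|---|---|
| $a_j$ | .7731 | .8881 | .9939 | 1.0920 | 1.2688 | 1.4615 | 1.6309 | 1.9220 |
| $H(a_j)-\mu_j\ge$ | .012 | .005 | .004 | .009 | .026 | .052 | .076 | .110 |
| $(a_{j+1}-a_j)^2/4\le$ | .0034 | .0028 | .0025 | .0079 | .0093 | .0072 | .0212 | |

Table 1: $a_j$ is $a(\mu_j)$ rounded down to four decimals.

Between two nodes, $a$ lies above the chord. As $H''\le2$, the function $H(a(\mu))-\mu$ is at least the smaller endpoint margin minus $(a_{j+1}-a_j)^2/4$. Table 1 shows that this is positive.

For $\mu\ge4$, the Poisson Poincaré inequality $\operatorname{Var}F(Y)\le\mu\mathbb E(F(Y+1)-F(Y))^2$ [14] gives
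$$v\le\mathbb E\big[Y(\sqrt Y-\sqrt{(Y-1)_+})^2\big]\le0.344+0.656\,\mu e^{-\mu}<5/12=\Gamma(a).$$
Finally, $\kappa\ge v(1.4)\ge1.4-0.994^2>0.411$.

## 6 Conclusion

With a free background level, Moreau-Yosida smoothing can only remove light from a sparse Poisson fit. For global minimizers and sparse images, the worst expected loss per pixel is $\kappa\approx0.4125$ in the limit $\varepsilon\to0$, and $\kappa'\approx1.16$ over all dictionaries. We have not determined $\Lambda(\lambda)$ for each $\lambda$, nor the optimal constant without background. We also do not know whether tight frames can approach $\kappa'$.

## Appendix A: Proof of Lemma 5

If $\tau\le0$, then $W\ge\sqrt Y$, so $V\le v\le\Gamma(a)\le\Gamma(A)$.

Let $\tau>0$, and write $Z=W^2=\zeta(Y)$. We compare $Z$ with a Poisson variable of the same mean, following the entropy argument of Boucheron, Lugosi and Massart [13]. The derivative $\zeta'(k)=W/\sqrt{k+\tau^2}$ is increasing and lies in $[0,1]$. So the increments $\omega_k=\zeta(k)-\zeta(k-1)$ satisfy $0\le\omega_k\le1$ and $k\omega_k^2\le\zeta(k)$. Put $\omega_0=0$.

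For positive $F=F(Y)$ and $F_+=F(Y+1)$, Wu's inequality [12] states that
$$\mathbb E[F\log F]-\mathbb EF\log\mathbb EF\le\mu\,\mathbb E\big[F_+\log(F_+/F)-F_++F\big].$$
Take $F=e^{-tZ}$ with $t>0$, and let $\phi(t)=e^t-1-t$. Since $\phi(t\omega)\le\omega^2\phi(t)$ for $\omega\in[0,1]$, the right side is
$$\mathbb E\big[Ye^{-tZ}\phi(t\omega_Y)\big]\le\phi(t)\,\mathbb E[Ze^{-tZ}].$$
For $G(t)=\log\mathbb Ee^{-tZ}$, this reads $(e^t-1)G'\le G$. So $G/(1-e^{-t})$ is nonincreasing, and $G(t)\le-\mu'(1-e^{-t})$ with $\mu'=\mathbb EZ$.

By (13), $A=\mathbb E\sqrt Z\ge a(\mu')$. Therefore
$$V=\mu'-A^2\le v(\mu')\le\Gamma(a(\mu'))\le\Gamma(A).\qquad∎$$

## Appendix B: Proof of Proposition 6

Let $N=\frac52R-\bar r^2$. Since $\mathbb Er^2=V+\bar r^2$, by (9) it suffices to prove
$$V-N+\frac5{4\lambda}(\beta-c)^2\le\kappa.\tag{14}$$
The derivative $N'=\bar r\,(5-2\bar r')$ has the sign of $\tau-\tau_b$, and $V$ is nonincreasing in $|\tau|$. We may thus assume that $\tau$ lies between $\tau_b$ and $0$. With $\sigma^2=\operatorname{Var}D$ and $s=\sqrt V-\sqrt\beta$, we then have $0\le s\le\sigma$.

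**Step 1: lower bounds on $N$.**

*Case (a): $\tau_b\le\tau\le0$.* Let $l=\tau-\tau_b$. Then $l\le D\le2l$, and $\mathbb E[(2l-D)(D-l)]\ge0$ gives $\sigma^2\le(2l-\bar r)(\bar r-l)$. Concavity of $\bar r$ gives $R\ge l\bar r$. Hence
$$N-4\sigma^2\ge3\bar r^2-\tfrac{19}2l\bar r+8l^2\ge0 ,$$
since $(19/2)^2<96$.

*Case (b): $0\le\tau\le\tau_b$.* Here $\mu>0$. By (10) with $L=1$,
$$N\ge\tfrac52\sigma^2+\tfrac32\bar r^2.\tag{15}$$
For $\tau>0$ and $S=\sqrt{Y+\tau^2}$ we have $\partial_\tau W=-W/S$, so
$$\partial_\tau\log\frac{\mathbb EW^2}{(\mathbb EW)^2}=2\,\frac{\mathbb E[W/S]}{\mathbb EW}-2\,\frac{\mathbb E[W^2/S]}{\mathbb EW^2}\ge0 .$$
The sign comes from Chebyshev's association inequality under the law of $Y$ weighted by $W$, since $W$ increases and $1/S$ decreases with $Y$. Thus $\sqrt V/A\le\sqrt\beta/\rho$. As $A=\rho+|\bar r|$, this gives $\bar r^2\ge\lambda s^2/\beta$.

In both cases we conclude that $N\ge\frac52s^2$, and that $N\ge4s^2$ if $\lambda\ge\beta$.

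**Step 2: $\beta\le c$.** We claim that $V-\kappa\beta/c\le\sqrt{VN}$.

If $\lambda\ge\beta$, this follows from $c\le\kappa$ and $V-\beta\le2s\sqrt V$. If $\lambda<\beta$, then $c^2\le\frac45\kappa\lambda<\frac45\kappa c$, so $\kappa/c>\frac54$. The claim then follows from $\frac32s\le\sqrt N$ and
$$\tfrac32s\sqrt V-\big(V-\tfrac54\beta\big)=\tfrac12V-\tfrac32\sqrt{V\beta}+\tfrac54\beta\ge0 .$$

By the claim and the Cauchy-Schwarz inequality,
$$0\le\kappa(1-\beta/c)\le(\kappa-V)+\sqrt{VN}\le\sqrt{\kappa\,(\kappa-V+N)} .$$
Since $5c^2/(4\lambda)\le\kappa$, we get
$$\frac5{4\lambda}(c-\beta)^2\le\kappa(1-\beta/c)^2\le\kappa-V+N,$$
which is (14).

**Step 3: $\beta>c$.** As $\beta\le\kappa$, we have $c<\kappa$. By (7), $c=\rho\sqrt{4\kappa/5}\ge0.573\rho$ and $\rho<5/6$. Lemma 5 gives $\beta\le\rho-0.6\rho^2$. With $w=0.712-\rho$, it follows that $0<\beta-c\le0.6\rho w$. Hence $0<w<1$ and
$$\frac5{4\lambda}(\beta-c)^2\le0.45\,w^2 .$$

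Let $z=\frac56-\rho\ge w+0.12$. In case (a), $A\le\rho$, so $V-N\le\Gamma(\rho)=\frac5{12}-\frac35z^2$. In case (b), Lemma 5 and (15) give
$$V-N\le\tfrac5{12}-\tfrac35(z-|\bar r|)_+^2-\tfrac32\bar r^2\le\tfrac5{12}-\tfrac37z^2 .$$
The last bound therefore holds in both cases. For $0<w<1$ we have $\frac37(w+0.12)^2\ge0.45w^2+0.006$. So the left side of (14) is at most $\frac5{12}-0.006<0.411\le\kappa$. ∎

## Appendix C: Proof of Lemma 7

By (4), $f/5\le h\le2f$. Moreover $\partial_\tau h=2r(1-\gamma\,\partial_\tau r)$ has the sign of $r$. So $h(\cdot,k)$ decreases to $0$ at $\xi=k$ and then increases. Pixels with $x_i^*=0$ can be dropped, since $h\ge0$ and their infimum is $0$. Fix a pixel with mean $\mu>0$, and let $\delta=\delta(\mu)$ and
$$T=\inf_\xi\mathbb Eh(\xi,Y)\le\mathbb Eh(\mu,Y)\le2\delta.$$

**Second moments.** We show that $\mathbb Eh(\xi,Y)\le4\delta$ implies $\mathbb Eh(\xi,Y)^2\le C$.

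By Jensen's inequality, $f(\xi,\mu)\le20\delta$. Let $p>0$ attain the minimum defining $f(\xi,\mu)$, and let $t=\log(\mu/p)$. Using the same $p$ for the count $Y$ gives
$$f(\xi,Y)\le f(\xi,\mu)+(Y-\mu)\,t+d(Y,\mu).$$
Now
$$20\delta\ge d(\mu,p)=\mu(e^{-t}-1+t)\ge\tfrac\mu3\min(t^2,|t|).$$
By (1), it follows that $\mu t^2\le C(\delta+\delta^2/\mu)\le C$. Chernoff's bound $\mathbb P(d(Y,\mu)\ge z)\le2e^{-z}$ gives $\mathbb Ed(Y,\mu)^2\le4$. All three terms thus have bounded second moments.

**Discretization.** By continuity and coercivity, there are $\xi_-<\mu<\xi_+$ with $\mathbb Eh(\xi_\pm,Y)=4\delta$. Let $U=h(\xi_-,Y)+h(\xi_+,Y)$, so that $\mathbb EU\le8$ and $\mathbb EU^2\le C$.

On $[\xi_-,\xi_+]$, both the maximum and the total variation of $h(\cdot,Y)$ are at most $U$. We cut this interval into $n$ cells, each with expected variation at most $8/n$. For such a cell, let $X$ be the infimum of $h(\cdot,Y)$ on it.

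For the two outer half-lines, let $X=(h(\xi_\pm,Y)-h(\mu,Y))_+$. This is a lower bound for $h(\cdot,Y)$ there, because $h(\xi_\pm,Y)\le\max(h(\mu,Y),h(\xi,Y))$ when $\xi_\pm$ lies between $\mu$ and $\xi$.

For each of the $n+2$ cells we now have
$$0\le X\le h(\cdot,Y)\text{ on the cell},\qquad\mathbb EX\ge T-8/n,\qquad\mathbb EX^2\le C .$$

**Union bound.** Take the cells half-open. Each $x\in\mathcal C$ selects one cell per pixel. The set $\mathcal C$ is a union of at most $m^K$ subspaces of dimension at most $K+1$, and there are at most $n(n+1)$ cut points in all. By Sauer's lemma [14], the number $P$ of possible selections satisfies
$$P\le m^K\big(1+n(n+1)\big)^{K+1}.$$

For a fixed selection the variables $X_i$ are independent. Being nonnegative, they satisfy $\mathbb Ee^{-\theta(X_i-\mathbb EX_i)}\le e^{\theta^2\mathbb EX_i^2/2}$ for $\theta>0$. The sub-Gaussian maximal inequality [14] gives
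$$\mathbb E\max_{\text{selections}}\sum_i(\mathbb EX_i-X_i)\le C\sqrt{n\log P}\le Cn\varepsilon .$$
Since $\sum_i\mathbb EX_i\ge\sum_iT_i-8$ for every selection and $n\varepsilon\ge1$, the lemma follows. ∎
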